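# Almost-Global Universality of Separable OPF Surrogates for Noise-Free Local Volt/Var Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how close local Volt/Var controllers can bring a distribution grid (DG) to optimal power flow (OPF) solutions. We study the incremental rule of Yuan, Cavraro, and Cortés, in which each inverter evaluates a fixed separable surrogate of its own reactive power and voltage. We assume at least three inverters, synchronous noise-free operation, constant loads in a compact set, and a known nonlinear power flow model whose sensitivity matrix is nonsingular, with nonzero entries of fixed signs. We prove that the rule is universal. If an open condition on the pooled measurements can be met in every load scenario, then suitable piecewise smooth surrogates, with jumps allowed, eventually enforce it in every scenario from almost every initial condition. When the pooled measurements determine the scenario, this solves the AC OPF to any accuracy without communication links. A three-bus example shows that "almost every" cannot be replaced by "every", and that a vanishing optimality gap forces a vanishing relative stability margin.

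## I. Introduction

Distributed energy resources (DERs) can regulate voltages and reduce losses by adjusting their reactive power. The best setpoints solve an OPF problem that involves the whole network, yet many DGs lack real-time communication. Here we determine which steady-state requirements can be enforced when each DER applies a fixed function of its own measurements.

*Literature Review:* Feedback controllers that exchange messages can track OPF solutions [2]. Local controllers instead use voltage curves, whose stability follows from monotonicity or slope bounds [3]. The curves can be learned offline [4], [5], and their gains can be tuned online [6]. Yuan, Cavraro, and Cortés [1] add the local reactive power as an argument and use surrogates $\psi_n(q_n)+\phi_n(v_n)$. For the linearized model, they give two sets of slope constraints, CVP-SC and RP-SC, each of which ensures a unique equilibrium. They observe numerically that the extra argument reduces the optimality gap, which raises the question of how far it can be reduced. Bolognani et al. [7] show that a broad class of local rules cannot even guarantee feasible voltages, and later work seeks further improvement through communication [8].

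Controllers can also signal through the plant. This is classical in decentralized control [9], [10], and converters running dedicated protocols use it for dispatch in DC microgrids [11]. The rule of [1] has no internal memory or explicit time dependence. Moreover, no signals are exchanged at an equilibrium, so DERs that settle on inconsistent setpoints have no evident way of noticing it.

*Statement of Contributions:* We work with at least three DERs, synchronous noise-free updates, constant loads, and a known power flow model satisfying Assumption II.1.

- Every attainable open condition on the pooled measurements is eventually enforced by separable surrogates, in every scenario and from almost every initial condition (Theorem III.4). The $\phi_n$ are smooth, monotone, and arbitrarily flat. The $\psi_n$ are piecewise affine, with jumps.
- Outside a set of initial conditions of arbitrarily small volume, trajectories converge to exponentially stable equilibria. This also holds with smooth surrogates (Corollary III.5). For the linearized model and piecewise affine $\psi_n$, almost every trajectory converges.
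- The enforceable conditions include voltage regulation at the DER buses whenever it is strictly feasible. They also include approximate global optimality for the AC OPF whenever the pooled measurements determine the scenario (Corollary III.6).
- On a three-bus feeder, every local rule in $(q_n,v_n)$ with a unique equilibrium has a gap bounded away from zero. Closing the gap with several equilibria has a quantifiable cost in robustness (Proposition IV.1).

The main new tool is Lemma III.1. It lets the DERs encode a label in their slopes so that any disagreement makes an equilibrium unstable, whatever the load-dependent sensitivities are. The remaining ingredients adapt known ideas: signaling [9]–[11], grid probing [12], storing an automaton in the digits of a real state [13], and reset-based silent self-stabilization [14], [15]. Belabbas [16] studies the requirement that unwanted equilibria be unstable, and proves obstructions to it in formation control. Our lower bound recombines local data from different scenarios, in the spirit of [7], [17].

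*Notation:* $\|\cdot\|$ is the Euclidean norm. Volume, null sets, and "almost every" refer to Lebesgue measure. A matrix is Hurwitz if its eigenvalues have negative real parts, and Schur if they lie in the open unit disk.

## II. DG Modeling and Problem Formulation

Consider a DG with $C$ DERs, also called agents. Agent $n$ injects reactive power $q_n$ in a compact interval $\mathcal Q_n$ of positive length, and $\mathcal Q=\prod_n\mathcal Q_n$. The uncontrolled injections form a *scenario* $\theta$ in a compact metric space $\Theta$. The scenario is constant in time and unknown to the agents. The voltage magnitudes at the DER buses are
$$v=V(q,\theta),\qquad S(q,\theta):=\frac{\partial V}{\partial q}(q,\theta).$$
The designer knows $V$ and $\Theta$.

**Assumption II.1** *(Coupled and regular grid):* There are $C\ge3$ agents. The maps $V$ and $S$ are continuous on $\mathcal Q\times\Theta$, and $S$ is everywhere nonsingular. Each entry of $S$ is either everywhere positive or everywhere negative.

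The set $\mathcal S:=S(\mathcal Q\times\Theta)$ is then compact, so there are constants with $0<s_-\le|S_{mn}|\le s_+$ on $\mathcal S$.

The linearized model in [1] is
$$V(q,\theta)=Xq+\hat v(\theta),\qquad X\succ0. \tag{1}$$
The entries of $X$ are positive on a radial feeder with positive reactances whose DERs are all downstream of the same first line. The exact AC power flow has sensitivity $X$ at zero injections. By the implicit function theorem, it satisfies the conditions on $V$ and $S$ in a neighborhood of zero injections. The assumption itself does not require $V$ to be close to linear.

Agent $n$ may also meter a local vector $z_n(\theta)$, continuous in $\theta$, such as its active power injection. This vector may be empty. As in [1], for a stepsize $\epsilon\in(0,1]$ the agents run
$$q_n(t+1)=q_n(t)+\epsilon\big(h_n(q_n(t),v_n(t))-q_n(t)\big), \tag{2}$$
with *separable surrogates*
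$$h_n(q_n,v_n)=\psi_n(q_n;z_n)+\phi_n(v_n),\qquad h_n:\mathcal Q_n\times\mathbb R\to\mathcal Q_n. \tag{3}$$

The *pooled measurement* is
$$y(q,\theta)=\big(q_n,V_n(q,\theta),z_n(\theta)\big)_{n=1}^C.$$
A *specification* is an open subset $\mathcal T$ of the Euclidean space of pooled measurements. A setpoint $q$ *meets* it if $y(q,\theta)\in\mathcal T$. The specification is *attainable* if in every scenario some $q\in\mathcal Q$ meets it. Attainability is necessary for any controller, even one that knows $\theta$. Our goal is to show that it suffices for (2).

**Remark II.2** *(The obstacle):* The equilibrium conditions $q_n=h_n(q_n,v_n)$ constrain each agent separately. Local data taken from good equilibria of different scenarios may therefore combine into a bad equilibrium of another scenario. Section IV shows that this cannot always be avoided, so the design has to make such combinations unstable. •

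## III. Universal Local Volt/Var Controllers

We first select the slopes used near equilibria, then design the surrogates, and finally analyze the closed loop. Assumption II.1 holds throughout.

### A. Slopes That Destabilize Disagreement

Near the equilibria of our design, the closed-loop Jacobian will be $-(I+\tau M)$, where $\tau>0$ is small and
$$M(\alpha,\beta,S):=\operatorname{diag}(\alpha)+\operatorname{diag}(\beta)S.$$
Agent $n$ sets only $(\alpha_n,\beta_n)$. The next result shows that these two numbers can test agreement among arbitrarily many labels.

**Lemma III.1** *(Stability certifies agreement):* For every $K\ge1$ there are vectors $\alpha(k,S),\beta(k,S)\in\mathbb R^C$, indexed by $k\in\{1,\dots,K\}$ and $S\in\mathcal S$, with the following properties.

1. Each $\beta_n(k,S)$ is nonzero, and its sign depends only on $n$.
2. $M(\alpha(k,S),\beta(k,S),S)$ is Hurwitz.
3. Let $\alpha_n=\alpha_n(k_n,S^n)$ and $\beta_n=\beta_n(k_n,S^n)$ for arbitrary $S^1,\dots,S^C\in\mathcal S$. If the labels $k_n$ are not all equal, then $M(\alpha,\beta,S)$ has an eigenvalue with positive real part for every $S\in\mathcal S$.

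*Proof.* In this proof the indices $n,m,i$ range over $1,\dots,C-1$. Set $\pi_n(S)=S_{nC}S_{Cn}$, $\kappa=(s_+/s_-)^2$, $A=2^{C+1}\kappa^2$, and
$$a_n=A^{n-1},\qquad a_C=-C-\sum_n a_n,\qquad e_n=-\frac{(1+a_n)^C}{\prod_{i\ne n}(a_n-a_i)}.$$
We will choose $T$ large and then $\zeta>0$ small. Define
$$\begin{aligned}
\alpha_n(k,S)&=a_nT^k, & \beta_n(k,S)&=\zeta e_nT^{-Ck}/\pi_n(S),\\
\alpha_C(k,S)&=a_CT^k-\beta_C(k,S)S_{CC},\quad & \beta_C(k,S)&=T^{(C+2)k}/\zeta .
\end{aligned}$$
Property 1 is immediate.

Form a matrix as in property 3, with labels equal or not. Multiply its last row by $\zeta$ and its last column by $1/\zeta$, which preserves the spectrum. The leading block becomes $\operatorname{diag}(u_n)+O(\zeta)$, with $u_n=a_nT^{k_n}>0$. The last diagonal entry is $u_C=\alpha_C+\beta_CS_{CC}$. The other entries are bounded and independent of $\zeta$. Without the $O(\zeta)$ term, the characteristic polynomial is
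$$p(s)=(s-u_C)\prod_i(s-u_i)-\sum_n g_n\prod_{i\ne n}(s-u_i),$$
where
$$g_n=\xi_ne_nT^{(C+2)k_C-Ck_n},\qquad \xi_n=\frac{\pi_n(S)}{\pi_n(S^n)}\in[\kappa^{-1},\kappa].$$
In particular,
$$p(u_n)=-g_n\prod_{i\ne n}(u_n-u_i). \tag{4}$$

In the situation of property 2, we have $\xi_n=1$ and $u_C=a_CT^k$. The polynomials $p(s)$ and $(s+T^k)^C$ share their two leading coefficients. By (4), they also agree at the $C-1$ distinct points $u_n$, so they coincide. Hence property 2 holds for small $\zeta$, uniformly in $k$ and $S$.

Now suppose that all roots of $p$ have nonpositive real part. We show that, for large $T$, the labels are equal *whatever the value of $u_C$*. For $s>0$ we have $p(s)=\prod_\lambda|s-\lambda|$, the product being over the roots. Thus $p$ is positive and increasing there.

For $T\ge2A^C$ and $i\neq n$,
$$\tfrac12T^{\max(k_n,k_i)}\le|u_n-u_i|\le A^CT^{\max(k_n,k_i)}.$$
If $k_m>k_n$, then $u_m>u_n$, and (4) gives
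$$1\le\frac{p(u_m)}{p(u_n)}\le c\,T^{-C(k_m-k_n)}\,T^{(C-3)(k_m-k_n)}\le c\,T^{-3},$$
where $c$ depends only on $C$ and $\kappa$. This is impossible for large $T$. So $k_1=\dots=k_{C-1}=:k$.

The monic polynomial $\tilde p(s)=T^{-Ck}p(T^ks)$ then satisfies
$$\tilde p(a_n)=\xi_nT^{(C+2)(k_C-k)}(1+a_n)^C. \tag{5}$$
Since $C\ge3$, we may use both $a_1=1$ and $a_2=A$ to obtain
$$\frac{\tilde p(A)}{\tilde p(1)}\ge\kappa^{-2}\Big(\frac{1+A}{2}\Big)^C>2A^{C-1}. \tag{6}$$
Every root $\lambda$ of $\tilde p$ satisfies $|1-\lambda|\ge1$ and
$$\frac{|A-\lambda|}{|1-\lambda|}\le1+\frac{A-1}{|1-\lambda|}\le A.$$
If some root had $|1-\lambda|\ge A$, its ratio would be at most $2$, contradicting (6). Therefore $1\le\tilde p(1)\le A^C$. By (5), this forces $k_C=k$ once $T>\kappa A^C$.

Fix such a $T$, and suppose that property 3 fails along a sequence $\zeta\to0$. Pass to a subsequence on which the labels are fixed, $S,S^1,\dots,S^C$ converge, and $u_C$ converges in $[-\infty,\infty]$. If this last limit is finite, continuity of eigenvalues contradicts what we just proved. If it is infinite, the true characteristic polynomial divided by $-u_C$ converges locally uniformly to $\prod_i(s-u_i)$. By Rouché's theorem it eventually has a root near $u_1>0$, again a contradiction. ∎

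We also need a uniform version of the standard fact that almost every trajectory leaves a neighborhood of a saddle.

**Lemma III.2** *(Escape from unstable regions):* Let $\mathcal M$ be a compact set of matrices, each having an eigenvalue with positive real part. There is $\delta_0>0$ with the following property. Let $0<\tau<\delta_0$ and $M\in\mathcal M$, and let $\mathcal W$ be bounded, open, and convex. Suppose that $G:\mathcal W\to\mathbb R^C$ is $C^1$ with Jacobian $-(I+\tau\tilde M(x))$, where $\|\tilde M(x)-M\|<\delta_0$. Then the points whose orbits under $G$ stay in $\mathcal W$ form a null set.

*Proof.* Given $M$, take $\lambda>0$ smaller than every positive real part of an eigenvalue. Solving Lyapunov equations on the stable and unstable subspaces of $M-\lambda I$ gives a symmetric $P$, with a positive eigenvalue, such that
$$M^\top P+PM\succ2\lambda P+I.$$
By compactness, finitely many pairs $(P,\lambda)$ suffice, and for small $\delta_0$ one of them works on the whole $\delta_0$-ball around any given $M\in\mathcal M$.

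The difference $d$ of two orbits in $\mathcal W$ obeys $d^+=-(I+\tau\bar M)d$, with $\bar M$ in this ball. After reducing $\delta_0$,
$$(d^+)^\top Pd^+\ge(1+2\lambda\tau)\,d^\top Pd.$$
Since $\mathcal W$ is bounded, two orbits that stay in it satisfy $d^\top Pd\le0$. Fix $e$ with $e^\top Pe>0$. Every line parallel to $e$ meets the Borel set in question at most once, and Fubini's theorem concludes. ∎

### B. Surrogate Design

Fix $\epsilon\in(0,1]$ and an attainable specification $\mathcal T$. An agent will *sleep* while $q_n$ lies in one of finitely many small windows, where it uses slopes from Lemma III.1. If it leaves its window, it wakes the others. They then identify the scenario through the grid and fall asleep together. The parameters are chosen in the order below, with $\tau$ last.

**Step 1: Labels.** Since $\mathcal T$ is open, each scenario has an interior setpoint whose pooled measurement lies in an open product box contained in $\mathcal T$. The same box works for nearby scenarios and setpoints. By compactness, there are boxes $\mathcal Y^k=\prod_n\mathcal Y^k_n\subset\mathcal T$ and open balls $\mathcal B^k$, $k=1,\dots,K$, such that every $\theta$ satisfies $y(\mathcal B^k,\theta)\subset\mathcal Y^k$ for some label $k$. We take the closures of the balls inside the interior of $\mathcal Q$.

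Apply Lemma III.1 with this $K$. The Hurwitz property is open, $\mathcal S$ is compact, and $S$ is uniformly continuous. After shrinking the balls, we can therefore retain finitely many pairs $(\alpha,\beta)$ from the lemma such that every $\theta$ has a label $k$, and a retained pair with that label, satisfying
$$y(q,\theta)\in\mathcal Y^k\ \text{ and }\ M(\alpha,\beta,S(q,\theta))\text{ is Hurwitz},\qquad\forall q\in\mathcal B^k. \tag{7}$$

Choose a closed box $\mathcal Q'\subset\operatorname{int}\mathcal Q$ with dyadic endpoints that contains all the balls. Take it so large that both components of $\mathcal Q_n\setminus\mathcal Q_n'$ are shorter than $\epsilon$ times the length of $\mathcal Q_n'$. Choose integer powers of two $\mu_0<\dots<\mu_C$ with
$$s_-\mu_n\ge4Cs_+\mu_{n-1},\qquad 3\mu_C<\epsilon\operatorname{dist}(\mathcal Q',\partial\mathcal Q), \tag{8}$$
and set $D=Cs_+\mu_0$.

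**Step 2: Voltage functions.** The map $S$ is uniformly continuous and $S^{-1}$ is bounded. The inverse function theorem thus gives $\rho>0$ such that every image $V(\mathcal B^k,\theta)$ contains a cube of side $\rho$. Let $\mathcal I$ be a compact interval containing all possible voltages in its interior.

Choose monotone $C^\infty$ functions $\chi_n:\mathbb R\to\mathbb R$, with compactly supported derivatives, such that:

- $|\chi_n'|\ge b$ on $\mathcal I$, for some $b>0$;
- every subinterval of $\mathcal I$ of length $\rho$ contains, for each retained value of $\beta_n$, an open interval on which $\chi_n'=\beta_n$.

This is possible because the retained values of $\beta_n$ are finitely many and have one sign. Let $B\ge1$ bound all $|\chi_n|$, and let $\chi$ act componentwise.

**Step 3: Operating points.** Take a scenario $\theta^0$, with $k,\alpha,\beta$ as in (7). By Step 2, there is a nonempty open set of points $c\in\mathcal B^k$ such that $\chi_n'=\beta_n$ near $\bar v_n:=V_n(c,\theta^0)$ for all $n$. Pick a dyadic one. Choose $\varrho\in(0,D)$ and open neighborhoods $\mathcal Z_n$ of $z_n(\theta^0)$ such that
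$$\chi_n'=\beta_n\quad\text{on }[\bar v_n-2\varrho,\bar v_n+2\varrho], \tag{9}$$
$$[c_n-\varrho,c_n+\varrho]\times[\bar v_n-\varrho,\bar v_n+\varrho]\times\mathcal Z_n\subset\mathcal Y_n^k. \tag{10}$$
Write $M_\theta=M(\alpha,\beta,S(c,\theta))$, and let $P\succ0$ solve $M_{\theta^0}^\top P+PM_{\theta^0}=-2I$. With $\operatorname{cond}P$ its condition number, set
$$w=\min\{1,b\varrho/3\},\qquad\omega=\frac{w}{8\sqrt{\operatorname{cond}P}}.$$
Let $\mathcal U$ be the set of scenarios satisfying
$$z_n(\theta)\in\mathcal Z_n\ \ \forall n,\qquad\|\chi(V(c,\theta))-\chi(\bar v)\|<\omega,\qquad M_\theta^\top P+PM_\theta\prec-I. \tag{11}$$
It is an open neighborhood of $\theta^0$. Extract a finite cover $\mathcal U^1,\dots,\mathcal U^J$ of $\Theta$. A superscript $j$ marks the data of $\mathcal U^j$, including its label $k^j$.

**Step 4: A grid.** For an integer power of two $\gamma$, let $\mathcal G=\gamma\mathbb Z^C\cap\mathcal Q'$. Call two scenarios *close* if their voltages differ componentwise by at most $\gamma$ on $\mathcal G$, and their vectors $z_n$ differ by at most $\gamma$. For small $\gamma$,
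$$\text{all scenarios close to any given scenario lie in a single }\mathcal U^j. \tag{12}$$

Otherwise, along some sequence $\gamma\to0$, there are counterexamples $\theta_\gamma$ converging to a point $\theta$ of some $\mathcal U^j$. There are then scenarios $\theta'_\gamma\notin\mathcal U^j$ close to $\theta_\gamma$, with a limit point $\theta'\notin\mathcal U^j$. By continuity, $z(\theta)=z(\theta')$ and $V(\cdot,\theta)=V(\cdot,\theta')$ on $\mathcal Q'$. These data determine whether (11) holds, a contradiction.

Fix $\gamma\le\mu_0$ satisfying (12), such that $\mathcal G$ contains every $c^j$ and the corners of $\mathcal Q'$. Set $\nu=\gamma\min\{1,s_-\}/8$, so that $2\nu<D$.

**Step 5: A finite automaton.** The automaton of agent $n$ stores a grid *position* $\bar q_n$, a counter $r\in\{0,\dots,H\}$, its previous voltage reading, and a finite memory. At time $t$ it receives a reading from a finite set. Step 6 will ensure, for $t\ge2$, that this reading is within $\nu$ of $V_n(\bar q(t-1),\theta)$.

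The following *script* occupies the counter values $3,\dots,H-1$. It initializes its own memory, its phases have fixed durations, and each step moves the position by at most $\gamma$.

1. *Probe.* The agents visit the points of $\mathcal G$ in a fixed order. At each point they wait long enough for everyone to arrive and for the reading to be available, and they record it. Each also records the class of $z_n$ in a fixed finite partition of $z_n(\Theta)$ into sets of diameter at most $\gamma$.
2. *Report.* They take turns sending their records in binary. The sender moves by $\gamma$ for a one and stays for a zero, while the others stay. Consecutive readings differ by at least $6\nu$ in the first case and at most $2\nu$ in the second, so everyone decodes each bit.
3. *Select.* Each stores the first $j$ such that $\mathcal U^j$ contains every scenario compatible with all records, within reading error $\nu$. If there is none, it stores $j=1$.
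4. *Move.* Each walks to $c_n^j$ and waits there.

If the agents execute the script together, every compatible scenario is close to the true one. By (12), they all reach the same $c^j$, with $\theta\in\mathcal U^j$. On inconsistent memory contents or readings, define the script arbitrarily, subject to staying on the grid and moving by at most $\gamma$. Pad it so that $H\ge12$.

The automaton applies the first applicable rule below.

- If $r\le2$, the agent *calls*: it moves by $\mu_n$ toward the farther endpoint of $\mathcal Q_n'$ and increments $r$. By (8), it stays on the grid.
- If its current and previous readings differ by more than $2D$, it *hears a call*: it stays and sets $r=3$.
- If $r<H$, it performs script step $r$ and increments $r$.
- If $r=H$ and $\bar q_n=c_n^j$ for the stored $j$, it *falls asleep* in window $j$.
- Otherwise, it stays and sets $r=0$.

**Step 6: Encoding.** None of the above depends on the small parameter $\tau>0$. From now on, $O(\cdot)$ and $o(\cdot)$ refer to $\tau\to0$ and are uniform in $\theta$.

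Give each automaton state of agent $n$ a *center* $\bar q_n+10B\tau i$, and each $j$ a center $o_n^j=c_n^j+10B\tau i$, using distinct fixed integers $i$. The *cell* of a center $o$ consists of the points $q_n=o+\tau x$ with $|x|<5B$. For small $\tau$, the cells are disjoint subsets of $\mathcal Q_n$. The agent is:

- *active*, in a given automaton state, if $q_n$ lies in the cell of that state;
- *asleep in window $j$* if $q_n=o_n^j+\tau x$ with $|x|<w^j$, and $z_n\in\mathcal Z_n^j$;
- *idle* otherwise.

In all cases its position is the grid value nearest to $q_n$, with ties broken in a fixed way.

An active agent obtains its reading from the offset $x$. It projects $-x$ onto $\chi_n(\mathcal I)$, inverts $\chi_n$, and rounds to a multiple of $\nu/2$. Its *target* is the center of its next state, or $o_n^j+\tau\chi_n(\bar v_n^j)$ if it falls asleep in window $j$. The target of an idle agent is the center of a fixed state with the same position and $r=0$.

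On the windows, define
$$\Psi_n(o_n^j+\tau x)=o_n^j+\tau\chi_n(\bar v_n^j)-\tau(1+\tau\alpha_n^j)x. \tag{13}$$
Divide the rest of $\mathcal Q_n$ into finitely many intervals of length at most $\tau$ on which the target is constant. On one with left endpoint $\ell$, set
$$\Psi_n(q_n)=\text{target}+\sqrt\tau\,(q_n-\ell).$$
Only finitely many functions $\Psi_n$ arise as $z_n$ varies. Finally, let
$$\psi_n(q_n;z_n)=\frac{\Psi_n(q_n)-(1-\epsilon)q_n}{\epsilon},\qquad\phi_n(v_n)=-\frac{\tau}{\epsilon}\chi_n(v_n). \tag{14}$$
Then (2) becomes
$$q_n(t+1)=\Psi_n(q_n(t))-\tau\chi_n(v_n(t)). \tag{15}$$

### C. Closed-Loop Stability

We record four consequences of the design, valid for small $\tau$.

**(a) Readings.** Under (15), an agent that is not asleep lands in the cell containing its target. A sleeping agent stays in its cell, since its next offset is at most $2+2B$ in magnitude. It is next either idle or asleep in the same window. Hence $q(t)=\bar q(t)+O(\tau)$ for $t\ge1$. An active agent then has offset $-\chi_n(v_n(t-1))+O(\sqrt\tau)$. For $t\ge2$, this gives the reading accuracy required in Step 5.

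**(b) Calls.** If nobody calls at time $t\ge1$, every position moves by at most $\mu_0$, so each $V_n(\bar q,\theta)$ changes by at most $D$. If $m$ is the largest index of a caller, then by (8) and the fixed signs in $S$, each changes by at least
$$s_-\mu_m-Cs_+\mu_{m-1}\ge3D.$$
An agent with $r\ge3$ at time $t+2$ was also active at $t+1$. It therefore hears a call at $t+2$ if and only if somebody called at $t$.

**(c) Sleep.** If agent $n$ is asleep in window $j$ at times $t$ and $t+1$, then (13) and (15) give $|\chi_n(v_n(t))-\chi_n(\bar v_n^j)|\le3w^j$. Thus
$$|v_n(t)-\bar v_n^j|\le\varrho^j. \tag{16}$$
Since $\varrho^j<D$, a call at time $t\ge1$ prevents any agent from sleeping at all three times $t,t+1,t+2$.

**(d) Dynamics during sleep.** Suppose that each agent $n$ sleeps in a window $j_n$, and assemble $o,c,\bar v,\alpha,\beta$ componentwise from these windows. On $\mathcal W=\prod_n(-w^{j_n},w^{j_n})$, the offsets evolve by
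$$G(x)=-(I+\tau\operatorname{diag}\alpha)x+\chi(\bar v)-\chi(V(o+\tau x,\theta)). \tag{17}$$
On $\mathcal W$ the voltages equal $V(c,\theta)+O(\tau)$. Suppose that they satisfy (16) for all agents at one point of $\mathcal W$, or that $V(c,\theta)$ does. Then (9) shows that, throughout $\mathcal W$, the Jacobian of $G$ is
$$-\big(I+\tau M(\alpha,\beta,S(o+\tau x,\theta))\big),\qquad S(o+\tau x,\theta)=S(c,\theta)+o(1). \tag{18}$$

The next result shows that one restart repairs the whole network.

**Lemma III.3** *(Convergence after a restart):* For small $\tau$, suppose that some agent has counter $0$ at a time $t\ge1$. Then the trajectory converges to an exponentially stable equilibrium that meets $\mathcal T$. From time $t+H+8$ on, all agents sleep in windows with a common index $j$, with offsets $|x_n|\le w^j/2$.

*Proof.* That agent calls at times $t,t+1,t+2$. Consider any agent at time $t+2$. If it is active with $r\ge3$, it hears a call and has $r=3$ at $t+3$. If it is idle, it has $r=0$ at $t+3$. If it is asleep, then by (c) it is idle at $t+3$ or $t+4$, and has $r=0$ one step later. So every agent is active with $r\le3$ at some time in $[t+2,t+5]$.

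Since $H\ge12$, all agents are active throughout $[t+5,t+10]$, and no counter is $0$ in $[t+6,t+10]$. Hence the last call up to time $t+10$ occurs at some $t^*\in[t+2,t+7]$. At time $t^*+2$ every agent is active with $r\ge3$, since otherwise it would make a later call. By (b), all of them have $r=3$ at $t^*+3$. By induction, no further call is made or heard during the script. At time $t^*+H$ all counters equal $H$, and the positions are $c^j$ for a common $j$ with $\theta\in\mathcal U^j$.

Drop the index $j$ and set $d=\chi(\bar v)-\chi(V(c,\theta))$, so that $\|d\|<\omega$. The next offset vector is $d+O(\sqrt\tau)$. Moreover, $|V_n(c,\theta)-\bar v_n|\le\omega/b\le\varrho$, so (18) applies. By (11), for small $\tau$ the map $G$ is a contraction on $\mathcal W$ in the norm defined by $P$.

By (17), $\tfrac12(x+G(x))=\tfrac12d+O(\tau)$. Brouwer's theorem therefore gives a fixed point $x^\sharp$ of $G$ with $\|x^\sharp\|\le\omega$. The entering offset is within $3\omega$ of $x^\sharp$. By contraction, the orbit satisfies
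$$\|x\|\le\omega+3\omega\sqrt{\operatorname{cond}P}\le w/2$$
forever and converges to $x^\sharp$, which is exponentially stable. It meets $\mathcal T$ by (10) and (16). ∎

We can now prove the main result.

**Theorem III.4** *(Universality of separable surrogates):* Let Assumption II.1 hold, let $\mathcal T$ be an attainable specification, and fix $\epsilon\in(0,1]$ and $\eta>0$. There are surrogates (3) and a set $\mathcal E\subset\mathcal Q$ of volume at most $\eta$ such that, for every $\theta\in\Theta$, the rule (2) has the following properties.

1. For almost every $q(0)\in\mathcal Q$, the setpoint $q(t)$ meets $\mathcal T$ for all sufficiently large $t$.
2. For every $q(0)\in\mathcal Q\setminus\mathcal E$, the trajectory converges to an exponentially stable equilibrium that meets $\mathcal T$.
3. For the linearized model (1), the conclusion of property 2 holds for almost every $q(0)\in\mathcal Q$.

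Each $\phi_n$ is $C^\infty$ and monotone, with $|\phi_n'|\le\eta$. Each $\psi_n(\cdot\,;z_n)$ is piecewise affine, with finitely many pieces and possibly with jumps.

*Proof.* Use (14) with $\tau$ small. The stated regularity holds by construction.

*Range.* For every real $v_n$,
$$h_n=q_n+(\bar q_n^+-q_n)/\epsilon+O(\tau),$$
where $\bar q_n^+$ is the next position. If $q_n$ lies in $\mathcal Q_n'$ or in a cell, then $|\bar q_n^+-q_n|\le2\mu_C$, and (8) gives $h_n\in\mathcal Q_n$. Otherwise the agent is idle, and $\bar q_n^+$ is the nearest endpoint of $\mathcal Q_n'$. By the choice of $\mathcal Q'$, the value $h_n$ is then within $O(\tau)$ of $\mathcal Q_n'$, hence in $\mathcal Q_n$.

*Property 2.* Let $\mathcal E$ consist of the points all of whose coordinates lie in cells. Its volume is $O(\tau^C)$. Outside $\mathcal E$ some agent is idle, so Lemma III.3 applies with $t=1$.

*Preimages of null sets.* Let $F_\theta:\mathcal Q\to\mathcal Q$ be the closed-loop map. Every slope of $\Psi_n$ has magnitude at least $\sqrt\tau$, while the voltage term in (15) is $O(\tau)$-Lipschitz in $q$. On each product of affine pieces, therefore,
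$$\|F_\theta(q)-F_\theta(q')\|\ge\tfrac12\sqrt\tau\,\|q-q'\|.$$
There are finitely many such products. So, for fixed $\tau$, there is a constant $\Lambda$ independent of $\theta$ with
$$\operatorname{vol}F_\theta^{-1}(\mathcal A)\le\Lambda\operatorname{vol}\mathcal A\qquad\text{for all Borel sets }\mathcal A. \tag{19}$$

*Property 1.* By Lemma III.3, it remains to consider trajectories on which no counter is $0$ at any time $t\ge1$. On these, nobody is ever idle and nobody calls after time $2$. By (b), nobody hears a call after time $4$. All counters run out, so eventually each agent $n$ sleeps forever in some window $j_n$. Then (16) and (18) hold.

Suppose that the labels $k^{j_n}$ are not all equal. Over all such window choices and all $S\in\mathcal S$, the matrices $M(\alpha,\beta,S)$ form a compact set. By Lemma III.1, each has an eigenvalue with positive real part. For small $\tau$, Lemma III.2 and (18) show that the points staying forever in such a product of windows form a null set. By (19), so does the union of all their iterated preimages.

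For every other initial condition under consideration, the labels equal some $k$. Then (10) and (16) give $y(q(t),\theta)\in\mathcal Y^k\subset\mathcal T$ for all large $t$.

*Property 3.* Now $\mathcal S=\{X\}$, so each label has a single pair $(\alpha,\beta)$. In the equal-label case above, $G$ is affine with linear part $-(I+\tau M)$, where $M$ is Hurwitz. This linear part is Schur for small $\tau$, so the orbit converges to a point $x^\sharp$ in the closure of $\mathcal W$.

Suppose that $x^\sharp$ lies on the boundary. Then some coordinate of $x(t)-x^\sharp$ has a constant strict sign. But the characteristic polynomial of $-(I+\tau M)$ tends to $(s+1)^C$, so its coefficients $p_i$ are positive for small $\tau$. The Cayley–Hamilton identity
$$\sum_{i=0}^Cp_i\big(x(t+i)-x^\sharp\big)=0$$
gives a contradiction. Hence $x^\sharp\in\mathcal W$ is an exponentially stable equilibrium, and it meets $\mathcal T$ by (10) and (16). ∎

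The differentiability assumed in [1] can be restored at the cost of a small set of initial conditions.

**Corollary III.5** *(Smooth surrogates):* Under the hypotheses of Theorem III.4, there are surrogates (3), of class $C^\infty$ in $(q_n,v_n)$, with the following property. In every scenario, all initial conditions outside a scenario-dependent set of volume at most $\eta$ converge to an exponentially stable equilibrium that meets $\mathcal T$.

*Proof.* Apply the theorem with $\eta/2$. Smooth each $\psi_n$ on neighborhoods of its breakpoints, of total length $\sigma$, that stay away from the middle halves of the windows. Keep its values in the closed convex hull of its original range, which preserves (3). By Lemma III.3, an original trajectory starting outside $\mathcal E$ can meet the modified region only before time $H+9$. By (19), the initial conditions that do so have volume at most a constant times $\sigma$, uniformly in $\theta$. The remaining trajectories starting outside $\mathcal E$ are unchanged, and so is the map near their limits. Take $\sigma$ small. ∎

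**Corollary III.6** *(Voltage regulation and optimality):* Under Assumption II.1, Theorem III.4 and Corollary III.5 apply to each of the following requirements, for any $\eta>0$.

1. The limits $v_{\min,n}<v_n<v_{\max,n}$ at all DER buses, provided that they can be met in every scenario. No data $z_n$ are needed.
2. For the model (1), the bound $\|q-\Pi(\hat v,z)\|<\eta$, where $\Pi$ is any continuous centralized policy with values in $\mathcal Q$, defined for all $(\hat v,z)$.
3. The bounds $f(q,\theta)<f^\star(\theta)+\eta$ and $\max_i g_i(q,\theta)<\eta$, where
$$f^\star(\theta)=\min\{f(q,\theta):q\in\mathcal Q,\ g(q,\theta)\le0\}$$
is any OPF problem with continuous cost and finitely many continuous constraints, feasible in every scenario. Here we require that $\theta\mapsto(V(q,\theta),z(\theta))$ be injective for each $q$.

*Proof.* The first requirement is already an attainable specification. For the second, use the open set $\{\|q-\Pi(v-Xq,z)\|<\eta\}$. For the third, $f^\star$ is lower semicontinuous by compactness. The pairs $(q,\theta)$ that violate the requirement therefore form a compact set $\mathcal A$. Let $\mathcal T$ be the complement of $y(\mathcal A)$. It is open, and meeting it implies the requirement. Since $y$ is injective, every optimizer meets it. ∎

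The injectivity condition holds, for example, when each uncertain injection is metered by some agent. The OPF need not be convex, and its solution need not be unique or continuous in $\theta$.

**Remark III.7** *(Load changes and scope):* Suppose that the scenario changes while the network rests at an equilibrium from Lemma III.3. Either some agent becomes idle and that lemma applies again, or all agents keep sleeping with a common label and $\mathcal T$ remains satisfied. Such a load step therefore never leads into the exceptional null set.

The theorem concerns what separable surrogates can represent, and the construction is not a practical design. It uses a very large number of pieces and fine measurement precision, and it does not enforce voltage limits during the transient. For nonlinear $V$, we prove that almost every trajectory starting inside $\mathcal E$ eventually meets $\mathcal T$, but not that it converges to a point. •

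## IV. Case Study

We use an explicit example to show which restrictions are unavoidable. Consider the line $0$–$1$–$2$–$3$, with the substation at bus $0$, a DER at every other bus, and no data $z_n$. In suitable units, the line reactances are $(1,1,1)$ and the resistances are $(1,1,2)$. Thus
$$X=\begin{bmatrix}1&1&1\\1&2&2\\1&2&3\end{bmatrix},\qquad R=\begin{bmatrix}1&1&1\\1&2&2\\1&2&4\end{bmatrix}.$$
The OPF of [1] minimizes $q^\top Rq$ over $\mathcal Q$, subject to (1) and $v_{\min}\le v_n\le v_{\max}$. Assume $v_{\min}<1<v_{\max}$ and $0\in\operatorname{int}\mathcal Q$.

Let $v^\circ=(1,1,v_{\min})^\top$, and take as scenarios all $\hat v$ with $\|\hat v-v^\circ\|_\infty\le\Delta$. For small $\Delta>0$, only the lower limit at bus $3$ can bind. Since $R(0,1,1)^\top$ is twice the third column of $X$, the optimality conditions give
$$q^\star(\hat v)=\tfrac15\max\{v_{\min}-\hat v_3,0\}\,(0,1,1)^\top. \tag{20}$$

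Consider any local rule $q_n^+=G_n(q_n,v_n)$, separable or not. Call an equilibrium *accurate* if $\|q-q^\star(\hat v)\|_\infty\le\eta$. For $0<m\le L$, say that it has *slope bound $L$ and margin $m$* if both conditions below hold.

- Each $G_n$ is $C^1$ near its operating point, where its two partial derivatives lie in $[-L,L]$.
- The closed-loop Jacobian is Schur, and remains so when the two partial derivatives of any one agent change by at most $m$.

**Proposition IV.1** *(Price of uniqueness and of robustness):* On this feeder, the following hold.

1. If every scenario has an equilibrium and all equilibria are accurate, then $\eta\ge\Delta/40$.
2. If every scenario has an equilibrium with slope bound $L$ and margin $m$, and all exponentially stable equilibria are accurate, then
$$\eta\ge\frac{\Delta}{360}\Big(\frac mL\Big)^2.$$

*Proof.* We may assume $\eta\le\Delta/40$. For $s\in[0,\Delta/10]$, the scenario $v^\circ-X(0,s,s)^\top$ has optimizer $(0,s,s)^\top$ and optimal voltage $v^\circ$. Let $(q^s,v^s)$ be the equilibrium provided by the hypothesis. It is accurate, so $\|v^s-v^\circ\|_\infty\le6\eta$.

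Given $s,s'$, form $(\tilde q,\tilde v)$ by taking the data of agent $2$ from $s'$ and those of agents $1$ and $3$ from $s$. This is an equilibrium for $\hat v=\tilde v-X\tilde q$. That scenario is admissible because
$$\|\hat v-v^\circ\|_\infty\le\Delta/2+12\eta\le\Delta.$$
By (20), every optimizer has equal second and third entries. If $\tilde q$ is accurate, it follows that
$$|s-s'|\le4\eta. \tag{21}$$
Taking $s=0$ and $s'=\Delta/10$ proves the first claim.

For the second, divide $[-L,L]^2$ into $N=\lceil2L/m\rceil^2\le9(L/m)^2$ squares of side at most $m$. Take $N+1$ equally spaced values of $s$ from $0$ to $\Delta/10$. For two of them, the partial derivatives of agent $2$ lie in the same square. The combined equilibrium is then exponentially stable, and hence accurate. Now (21) gives $\Delta/(10N)\le4\eta$. ∎

Both CVP-SC and RP-SC imply a unique equilibrium [1]. However the surrogates are trained, their worst-case gap on this feeder is therefore at least $\Delta/40$. The same architecture without those constraints achieves any positive accuracy from almost every initial condition, by Theorem III.4. The first claim also shows that "almost every" cannot be replaced by "every" in that theorem. The second shows that some loss of robustness is inherent in closing the gap.

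## V. Conclusions

We have shown that separable local surrogates enforce every attainable open specification from almost every initial condition, under Assumption II.1 and synchronous noise-free operation with a known model and constant loads. The slopes of the surrogates carry enough information to destabilize any equilibrium at which the agents' labels disagree. In this setting, locality alone imposes no steady-state gap relative to a centralized controller with the same sensors, whereas uniqueness of the equilibrium or a fixed relative stability margin can impose one. Open questions include the case of two DERs, almost-global convergence with continuous surrogates, and the exact trade-off among accuracy, noise, and surrogate complexity.

## References

[1] Z. Yuan, G. Cavraro, and J. Cortés, "Constraints on OPF surrogates for learning stable local Volt/Var controllers," *IEEE Control Systems Letters*, vol. 7, 2023. arXiv:2306.04464.

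[2] E. Dall'Anese and A. Simonetto, "Optimal power flow pursuit," *IEEE Trans. Smart Grid*, vol. 9, no. 2, 2018.

[3] X. Zhou, M. Farivar, Z. Liu, L. Chen, and S. H. Low, "Reverse and forward engineering of local voltage control in distribution networks," *IEEE Trans. Automatic Control*, vol. 66, no. 3, 2021.

[4] Z. Yuan, G. Cavraro, M. K. Singh, and J. Cortés, "Learning provably stable local Volt/Var controllers for efficient network operation," arXiv:2209.12956, 2022.

[5] Z. Yuan, G. Cavraro, A. S. Zamzam, and J. Cortés, "Unsupervised learning for equitable DER control," arXiv:2403.11068, 2024.

[6] Y. Dong and W. Cui, "Decentralized gain learning for voltage control via local trajectory convolution," arXiv:2609.30602, 2026.

[7] S. Bolognani, R. Carli, G. Cavraro, and S. Zampieri, "On the need for communication for voltage regulation of power distribution grids," *IEEE Trans. Control of Network Systems*, vol. 6, no. 3, pp. 1111–1123, 2019.

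[8] Z. Yuan, J. Feng, Y. Shi, and J. Cortés, "Stability constrained voltage control in distribution grids with arbitrary communication infrastructure," arXiv:2507.18158, 2025.

[9] H. S. Witsenhausen, "A counterexample in stochastic optimum control," *SIAM J. Control*, vol. 6, no. 1, 1968.

[10] B. D. O. Anderson and J. B. Moore, "Time-varying feedback laws for decentralized control," *IEEE Trans. Automatic Control*, vol. 26, no. 5, 1981.

[11] M. Angjelichinoski, Č. Stefanović, and P. Popovski, "Towards self-sustainable power systems: DC microgrid optimization via power talk," in *IEEE Int. Conf. on DC Microgrids*, 2017.

[12] S. Bhela, V. Kekatos, and S. Veeramachaneni, "Smart inverter grid probing for learning loads: Part I—Identifiability analysis," *IEEE Trans. Power Systems*, vol. 34, no. 5, 2019.

[13] C. Moore, "Unpredictability and undecidability in dynamical systems," *Physical Review Letters*, vol. 64, no. 20, 1990.

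[14] A. Arora and M. Gouda, "Distributed reset," *IEEE Trans. Computers*, vol. 43, no. 9, 1994.

[15] S. Dolev, M. G. Gouda, and M. Schneider, "Memory requirements for silent stabilization," *Acta Informatica*, vol. 36, 1999.

[16] M.-A. Belabbas, "Decentralized formation control Part II: Algebraic aspects of information flow and singularities," arXiv:1101.2421, 2011.

[17] S. Hart and A. Mas-Colell, "Uncoupled dynamics do not lead to Nash equilibrium," *American Economic Review*, vol. 93, no. 5, 2003.
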